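\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{example}[1]{\par\medskip\noindent\textbf{Example (#1).}\ \itshape}{\par\medskip}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\par\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Asymptotic Normality for\\ Debiased Machine Learning U-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Escanciano and Terschuur that cross-fitted debiased U-estimators are asymptotically normal. Sorting the pairs $(i,j)$ by $i+j$ modulo $n$ breaks any cross-fitting block into sums of independent terms. The resulting bound controls both the sample moment and its Jacobian, whatever the shape or size of the block. The only limit theorem we invoke is that of Lindeberg and L\'evy. We also isolate an integrability condition that is implicit in the original proof. It follows from the hypotheses as printed, but an example shows that it cannot simply be omitted when those hypotheses are imposed on a smaller class of nuisance functions. The argument extends to U-statistics of any fixed order.
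\end{abstract}

\section{Introduction}

Debiased Machine Learning (DML) combines orthogonal moments with cross-fitting to obtain root-$n$ inference after flexible first steps; see \citet{CCDDHNR} and \citet{CEINR}. \citet{ET}, henceforth ET, carry this program over to moments that involve two independent observations, such as those defining the Gini coefficient of predicted income or the area under the ROC curve. Their main result, Theorem 2, is the asymptotic normality of the resulting DML U-estimator.\footnote{Result numbers refer to the revised version of ET, in which Theorem 1 gives consistency and Theorem 2 gives asymptotic normality under Assumptions 4--7.}

To see where the difficulty lies, let $f$ be the error in an estimated moment function and let $I$ be the block of pairs on which it is evaluated. Conditioning on the training sample makes $f$ nonrandom, and one has to control
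\[
D=\binom n2^{-1}\sum_{(i,j)\in I}\bigl\{f(W_i,W_j)-\E[f(W_i,W_j)]\bigr\}.
\]
In ordinary DML the summands would now be independent. Here they are not, because pairs overlap. ET expand the variance over overlapping pairs (their Lemma 4) and evaluate the result through size calculations for triangular and rectangular blocks (their Lemma 5). They treat the Jacobian by a different argument, which uses the law of large numbers for U-statistics and dominated convergence (their Lemma 3).

Our contribution is a proof in which one inequality does the work of these three lemmas. Distinct pairs with the same value of $i+j$ modulo $n$ are disjoint. Hence $D$ splits into $n$ sums of independent terms, and the Cauchy--Schwarz inequality gives
\[
\E|D|^2\le \frac{2}{n-1}\,\E|f(W_1,W_2)|^2\qquad\text{for every set of pairs } I.
\]
Applied to the estimation error, this bound removes the first steps from the sample moment. Applied to a truncated derivative, it gives convergence of the Jacobian. We need no count of overlapping pairs, no geometry of the blocks, no law of large numbers for U-statistics and no theorem on differentiation under the integral sign. As a by-product, the result holds for any partition of the pairs into a fixed number of blocks, and for the higher-order statistics that ET discuss in outline.

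The ingredients are classical. Writing a U-statistic in terms of independent sums is due to \citet{H63}, and \citet{Ter} uses that representation for policy learning with U-statistics. \citet{Janson} and \citet{Ke} obtain tail bounds for general index sets by coloring. The inequality above is the second-moment form of their argument, with the familiar round-robin coloring. We take the conditioning on the training sample from the DML literature, the projection of the limiting kernel from \citet{H48}, and the final linearization from the standard theory of estimating equations \citep{NM}. The assumptions and the remainder terms that appear in them are those of ET.

The closest later results concern other estimators. \citet{ChenLei} treat two-sample averages, for which every block is a rectangle. \citet{ChenCui} simplify the procedure of ET by discarding the pairs that straddle two folds, and they assume bounded kernels. In both papers the estimators are explicit, so there is no sample Jacobian to control, and neither result contains the theorem of ET.

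Section \ref{sec_meth} defines the estimator and states the block bound. Section \ref{sec_AT} gives the assumptions and the theorem, and discusses the integrability condition. All proofs are in the appendices.

\section{Methodology}
\label{sec_meth}

Let $W_i=(Y_i,X_i)$, $i=1,\dots,n$, be i.i.d.\ with distribution $F_0$. A \emph{kernel} is a vector- or matrix-valued function $f(w,w')$, and $|\cdot|$ is the Euclidean norm. We write
\[
Pf=\iint f(w,w')F_0(dw)F_0(dw'),\qquad \|f\|_q=(P|f|^q)^{1/q}.
\]
If $f$ is estimated, these quantities are random. For random $r_n\ge0$, the statement $Z_n=O_p(r_n)$ means that $\limsup_n\Pr(|Z_n|>Mr_n)\to0$ as $M\to\infty$. We abbreviate ``with probability approaching one'' to w.p.a.1, and all functions are taken to be jointly measurable.

\subsection{Debiased moments}

The target $\theta_0$ is an interior point of $\Theta\subseteq\mathbb R^p$. There are two nuisance functions, $\gamma_0$ and $\alpha_0$, and the second may depend on $\theta$. The identifying moment $g$ and the adjustment term $\phi$ are symmetric kernels with values in $\mathbb R^p$. Suppressing the data arguments, we write
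\[
g(\gamma,\theta)=g(\cdot,\cdot,\gamma,\theta),\qquad
\phi(\gamma,\alpha,\theta)=\phi(\cdot,\cdot,\gamma,\alpha(\theta),\theta),\qquad
\psi=g+\phi .
\]
Let $\bar g(\theta)=Pg(\gamma_0,\theta)$ and $\psi_0=\psi(\gamma_0,\alpha_0,\theta_0)$. Of the construction of $\psi$ in ET, we retain only the zero-mean properties
\begin{equation}
\bar g(\theta_0)=0,\qquad P\phi(\gamma_0,\alpha_0,\theta_0)=0.
\label{zero}
\end{equation}

\subsection{DML U-estimators}

Fix $L$, and let $I_1,\dots,I_L$ be any partition of $\{(i,j):1\le i<j\le n\}$ chosen independently of the data. We condition on it throughout. The \emph{training sample} of block $l$ consists of the observations that occur in no pair of $I_l$, together with any external randomization. The estimators $(\hat\gamma_l,\hat\alpha_l)$ are computed from it. The algorithms of ET are special cases. Put
\[
U_lf=\binom n2^{-1}\sum_{(i,j)\in I_l}f(W_i,W_j),\qquad
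p_l=\binom n2^{-1}|I_l|,\qquad U=\sum_{l=1}^LU_l ,
\]
so that $\sum_lp_l=1$. A DML U-estimator $\hat\theta$ solves $\hat\psi(\hat\theta)=0$ w.p.a.1, where
\[
\hat\psi(\theta)=\sum_{l=1}^LU_l\,\psi(\hat\gamma_l,\hat\alpha_l,\theta).
\]
The following lemma is all we use about the blocks.

\begin{lemma}
\label{lem}
Let $f$ be a kernel that may depend on $n$ and on the training sample of block $l$. Then (i) $U_lf=O_p(\|f\|_1)$; and (ii) if $\|f\|_2<\infty$ w.p.a.1,
\[
U_lf=p_lPf+O_p(n^{-1/2}\|f\|_2).
\]
\end{lemma}

\section{Asymptotic Theory}
\label{sec_AT}

Assumptions \ref{A1}--\ref{A4} below restate Assumptions 4--7 of ET, and each is imposed for every $l$. They involve the remainders
\begin{align*}
R_{1l}(\theta)&=g(\hat\gamma_l,\theta)-g(\gamma_0,\theta),\\
R_{2l}(\theta)&=\phi(\hat\gamma_l,\alpha_0,\theta)-\phi(\gamma_0,\alpha_0,\theta),\\
R_{3l}(\theta)&=\phi(\gamma_0,\hat\alpha_l,\theta)-\phi(\gamma_0,\alpha_0,\theta),
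\end{align*}
and the interaction term $\xi_l(\theta)$, which is defined by
\begin{equation}
\psi(\hat\gamma_l,\hat\alpha_l,\theta)=\psi(\gamma_0,\alpha_0,\theta)+R_{1l}(\theta)+R_{2l}(\theta)+R_{3l}(\theta)+\xi_l(\theta).
\label{decomp}
\end{equation}
An omitted argument $\theta$ means $\theta_0$. A dot denotes the total derivative in $\theta$, including the dependence through $\alpha(\theta)$.

\begin{assumption}
\label{A1}
$\|\psi_0\|_2<\infty$, and $\|R_{kl}\|_2\to_p0$ for $k=1,2,3$.
\end{assumption}

\begin{assumption}
\label{A2}
Either (i) $\sqrt nP\xi_l\to_p0$ and $\|\xi_l\|_2\to_p0$; or (ii) $\sqrt nU_l\xi_l\to_p0$.
\end{assumption}

\begin{assumption}
\label{A3}
(i) For each $\theta$, $P\phi(\gamma_0,\hat\alpha_l,\theta)=0$ w.p.a.1; (ii) $\sqrt nP\psi(\hat\gamma_l,\alpha_0,\theta_0)\to_p0$.
\end{assumption}

These conditions make the estimated moment consistent in mean square and its bias negligible. The next one governs the dependence on $\theta$. Let $\|\alpha\|_{\mathcal A}=\sup_\theta\|\alpha(\theta)\|_2$. Let $\mathcal H_\gamma$ and $\mathcal H_\alpha$ be fixed sets that contain $\gamma_0$ and $\alpha_0$, respectively, and that contain $\hat\gamma_l$ and $\hat\alpha_l$ w.p.a.1. In ET these sets are small balls around $\gamma_0$ and $\alpha_0$ in the norms $\|\cdot\|_2$ and $\|\cdot\|_{\mathcal A}$.

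\begin{assumption}
\label{A4}
There are an open ball $\Theta_0$ centered at $\theta_0$ and constants $a,C>0$ such that:
(i) the derivative $B$ of $\bar g$ at $\theta_0$ exists and is invertible;
(ii) $\hat\psi$ is differentiable on $\Theta_0$ w.p.a.1;
(iii) $\|\hat\gamma_l-\gamma_0\|_2\to_p0$ and $\|\hat\alpha_l-\alpha_0\|_{\mathcal A}\to_p0$;
(iv) for each $(\gamma,\alpha)\in\mathcal H_\gamma\times\mathcal H_\alpha$ there is a kernel $d(\gamma,\alpha)\geq0$ with $Pd(\gamma,\alpha)<C$ such that, $P$-almost everywhere, $\dot\psi(\gamma,\alpha,\cdot)$ exists on $\Theta_0$ and
\[
|\dot\psi(\gamma,\alpha,\theta)-\dot\psi(\gamma,\alpha,\theta_0)|\le d(\gamma,\alpha)|\theta-\theta_0|^a,\qquad\theta\in\Theta_0;
\]
(v) $\|\dot R_{1l}\|_1+\|\dot R_{2l}\|_1+\|\dot\xi_l\|_1\to_p0$;
(vi) $\|\dot\psi(\gamma_0,\alpha,\theta_0)\|_1<C$ for each $\alpha\in\mathcal H_\alpha$.
\end{assumption}

Write $J_l=\dot\psi(\gamma_0,\hat\alpha_l,\theta_0)$. In the proof of their Lemma 3, ET use part (vi) as a domination condition on this kernel. We need less than domination, namely
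\begin{equation}
P\bigl(|J_l|-\sqrt n\bigr)_+\to_p0,\qquad l=1,\dots,L,
\label{tail}
\end{equation}
where $x_+=\max(x,0)$. This adds nothing to the hypotheses of ET, as the next result shows.

\begin{proposition}
\label{prop}
Assumption \ref{A4} implies (\ref{tail}) in each of the following cases:
\begin{itemize}
\item[(a)] $\mathcal H_\alpha$ is a full $\|\cdot\|_{\mathcal A}$-ball around $\alpha_0$;
\item[(b)] the kernels in Assumption \ref{A4}(vi) have a common integrable envelope;
\item[(c)] $\phi(\gamma_0,\alpha,\theta)=\sum_{m=1}^M\alpha_m(\theta)e_m(\theta)$, where the $\alpha_m$ are the components of $\alpha$ and the $e_m(\theta)$ are square-integrable kernels that do not depend on $\alpha$.
\end{itemize}
\end{proposition}

Case (a) is the assumption as ET print it, and case (b) is the assumption as their proof uses it. Case (a) is restrictive, because a full ball contains functions $\alpha$ that are discontinuous in $\theta$. This is why we allow smaller sets $\mathcal H_\alpha$. Case (c) permits any such set. It covers the adjustment terms constructed in Lemma 2 of ET whenever the first-step residual is square integrable, as well as $\phi=0$.

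We can now state the theorem. Let $h(w)=\int\psi_0(w,w')F_0(dw')$, $\Sigma=4\mathbb Var(h(W_i))$ and $V=B^{-1}\Sigma B'^{-1}$.

\begin{theorem}
\label{thm}
Let Assumptions \ref{A1}--\ref{A4} hold, either with the balls used by ET or with any sets $\mathcal H_\gamma,\mathcal H_\alpha$ and condition (\ref{tail}). If $\hat\theta\to_p\theta_0$, then
\[
\sqrt n(\hat\theta-\theta_0)=-\frac2{\sqrt n}\sum_{i=1}^nB^{-1}h(W_i)+o_p(1)\to_d\mathcal N(0,V).
\]
\end{theorem}

Theorem 2 of ET is the first case, with their partition and a nonsingular $V$. In the second case, condition (\ref{tail}) cannot be deleted.

\begin{example}{A first-moment bound is not enough on a restricted class}
Let $X_i$ be uniform on $[0,1]$ and let $Y_i$ be an independent fair sign. Take $\Theta=[-1,1]$ and $\theta_0=0$, and let $\mathcal H_\alpha$ consist of the constants in $[0,1]$. Put $b_0=0$ and $b_\alpha(x)=1-\alpha^{-1}1(x\le\alpha)$ for $\alpha>0$, and define
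\[
g=\theta-\frac{y+y'}2,\qquad \phi=\theta\,\frac{b_\alpha(x)+b_\alpha(x')}2,\qquad
\alpha_0=0,\quad\hat\alpha_l=n^{-2},\quad\hat\gamma_l=\gamma_0 .
\]
Since $g$ is free of $\gamma$ and $\phi$ vanishes at $\alpha_0$, this $\phi$ is an adjustment term in the sense of ET. The remainders $R_{1l},R_{2l},\xi_l$ vanish identically, and $R_{3l}(\theta_0)=0$. Moreover $\E b_\alpha(X_i)=0$, $\E|b_\alpha(X_i)|\le2$, and $\psi$ is affine in $\theta$. Thus Assumptions \ref{A1}--\ref{A4} hold, with $B=V=1$. However, with probability at least $1-1/n$ every $X_i$ exceeds $n^{-2}$, and then $\hat\psi(\theta)=2\theta-\bar Y$. So $\hat\theta=\bar Y/2$ w.p.a.1. This estimator is consistent, but $\sqrt n\hat\theta\to_d\mathcal N(0,1/4)$.
\end{example}

The problem comes from differentiating the estimated adjustment term. It does not arise in \citet{CEINR}, who hold $\theta$ at a preliminary estimate inside $\phi$.

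\section{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs of General Results}

Some kernels below are defined only on a training-sample event whose probability tends to one. We set them to zero off that event.

\begin{proof}[Proof of Lemma \ref{lem}]
Condition on the training sample, so that $f$ is fixed and the observations in the block are still i.i.d. Part (i) follows from $\E|U_lf|\le\|f\|_1$ and Markov's inequality.

For (ii), let $T_s$ be the sum of $f(W_i,W_j)-Pf$ over the pairs in $I_l$ with $i+j\equiv s\pmod n$. Given $s$, either index determines the other. These pairs are therefore disjoint, and the terms of $T_s$ are independent and centered. By Cauchy--Schwarz,
\[
\E\Bigl|\sum_{s=1}^nT_s\Bigr|^2\le n\sum_{s=1}^n\E|T_s|^2=n|I_l|\,\|f-Pf\|_2^2\le n\binom n2\|f\|_2^2 .
\]
Thus $\E|U_lf-p_lPf|^2\le2\|f\|_2^2/(n-1)$, and Markov's inequality applies again.
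\end{proof}

Smoothness in $\theta$ enters only through the following consequence of Assumption \ref{A4}(iv) and the mean value inequality. For $(\gamma,\alpha)\in\mathcal H_\gamma\times\mathcal H_\alpha$, almost everywhere and for all $u$ with $\theta_0+u\in\Theta_0$,
\begin{equation}
|\psi(\gamma,\alpha,\theta_0+u)-\psi(\gamma,\alpha,\theta_0)-\dot\psi(\gamma,\alpha,\theta_0)u|\le d(\gamma,\alpha)|u|^{1+a}.
\label{taylor}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm}]
By Proposition \ref{prop}(a), condition (\ref{tail}) holds in both cases.

\emph{Step 1: the moment.} Let $R_l=R_{1l}+R_{2l}+R_{3l}$. Assumption \ref{A1} gives $\|R_l\|_2\to_p0$. By (\ref{zero}) and Assumption \ref{A3},
\[
PR_l=P\psi(\hat\gamma_l,\alpha_0,\theta_0)+P\phi(\gamma_0,\hat\alpha_l,\theta_0)=o_p(n^{-1/2}).
\]
Hence $U_lR_l=o_p(n^{-1/2})$ by Lemma \ref{lem}(ii). The same holds for $U_l\xi_l$, by the lemma under Assumption \ref{A2}(i) and by hypothesis under Assumption \ref{A2}(ii). Summing (\ref{decomp}) over the blocks gives $\hat\psi(\theta_0)=U\psi_0+o_p(n^{-1/2})$.

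The kernel $\kappa(w,w')=\psi_0(w,w')-h(w)-h(w')$ integrates to zero in each argument. Its values at distinct pairs are therefore orthogonal, so $\E|U\kappa|^2=\binom n2^{-1}\|\kappa\|_2^2$. Thus
\begin{equation}
\hat\psi(\theta_0)=\frac2n\sum_{i=1}^nh(W_i)+o_p(n^{-1/2}).
\label{score}
\end{equation}

\emph{Step 2: the Jacobian.} Truncate $J_l$ to $\bar J_l=J_l\min\{1,\sqrt n/|J_l|\}$. Then $\|\bar J_l\|_2^2\le C\sqrt n$ w.p.a.1 by Assumption \ref{A4}(vi), and $\|J_l-\bar J_l\|_1\to_p0$ by (\ref{tail}). Also $\dot\psi(\hat\gamma_l,\hat\alpha_l,\theta_0)-J_l=\dot R_{1l}+\dot R_{2l}+\dot\xi_l$, which has $L_1$ norm $o_p(1)$ by Assumption \ref{A4}(v). Parts (i) and (ii) of Lemma \ref{lem}, in that order, yield
\[
U_l\dot\psi(\hat\gamma_l,\hat\alpha_l,\theta_0)=U_l\bar J_l+o_p(1)=p_lP\bar J_l+o_p(1)=p_lPJ_l+o_p(1).
\]
To find the limit of $PJ_l$, fix a unit vector $v$ and a small $t>0$, and integrate (\ref{taylor}) at $(\gamma_0,\hat\alpha_l)$ with $u=tv$. The two $\phi$ terms integrate to zero by Assumption \ref{A3}(i), which leaves
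\[
|t^{-1}\bar g(\theta_0+tv)-(PJ_l)v|\le Ct^a\qquad\text{w.p.a.1}.
\]
Since $t^{-1}\bar g(\theta_0+tv)\to Bv$ as $t\downarrow0$, we get $PJ_l\to_pB$. Therefore $\sum_lU_l\dot\psi(\hat\gamma_l,\hat\alpha_l,\theta_0)\to_pB$.

\emph{Step 3: the estimator.} Apply $U_l$ to (\ref{taylor}) at $(\hat\gamma_l,\hat\alpha_l)$ with $u=\hat\theta-\theta_0$, and sum over $l$. We have $U_ld(\hat\gamma_l,\hat\alpha_l)=O_p(1)$ by Lemma \ref{lem}(i), and $|u|^a\to_p0$. With Step 2, this gives
\[
0=\hat\psi(\theta_0)+Bu+o_p(1)|u|\qquad\text{w.p.a.1}.
\]
As $B$ is invertible, $|u|\le2|B^{-1}\hat\psi(\theta_0)|$ w.p.a.1, which is $O_p(n^{-1/2})$ by (\ref{score}). Hence $u=-B^{-1}\hat\psi(\theta_0)+o_p(n^{-1/2})$. The $h(W_i)$ are i.i.d., centered and square integrable, so (\ref{score}) and the Lindeberg--L\'evy theorem finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
The kernel $J_0=\dot\psi(\gamma_0,\alpha_0,\theta_0)$ is integrable by Assumption \ref{A4}(vi). For any fixed integrable $G$ we have $P(|G|-\sqrt n)_+\to0$, which proves (b).

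For (a), fix $\alpha\in\mathcal H_\alpha$ and $\theta_1\in\Theta_0$. Let $\tilde\alpha$ equal $\alpha$ at $\theta_1$ and $\alpha_0$ elsewhere, so that $\tilde\alpha\in\mathcal H_\alpha$. The maps $\psi(\gamma_0,\tilde\alpha,\cdot)$ and $\psi(\gamma_0,\alpha_0,\cdot)$ agree off $\theta_1$, and by Assumption \ref{A4}(iv) both are continuous at $\theta_1$. So $\psi(\gamma_0,\alpha,\theta_1)=\psi(\gamma_0,\alpha_0,\theta_1)$ almost everywhere. Difference quotients along countably many $\theta_1$ give $\dot\psi(\gamma_0,\alpha,\theta_0)=J_0$ almost everywhere, and (b) applies.

For (c), Cauchy--Schwarz and Assumption \ref{A4}(iii) give $\|R_{3l}(\theta)\|_1\to_p0$ for each $\theta$. We pass from functions to derivatives as in Landau's inequality. Comparing (\ref{taylor}) at $(\gamma_0,\hat\alpha_l)$ and at $(\gamma_0,\alpha_0)$ shows that, for a unit vector $v$ and a small $t>0$, w.p.a.1,
\[
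\|(J_l-J_0)v\|_1\le t^{-1}\|R_{3l}(\theta_0+tv)-R_{3l}(\theta_0)\|_1+2Ct^a=o_p(1)+2Ct^a .
\]
Thus $\|J_l-J_0\|_1\to_p0$, and $P(|J_l|-\sqrt n)_+\le\|J_l-J_0\|_1+P(|J_0|-\sqrt n)_+\to_p0$.
\end{proof}

\subsection{Higher-Order U-Statistics}

Let $g$ and $\phi$ be symmetric functions of $r\ge2$ observations, with $r$ fixed. Let $I_1,\dots,I_L$ partition the $r$-element subsets of $\{1,\dots,n\}$. In the definitions above, replace $\binom n2$ by $\binom nr$, let $P$ integrate over all $r$ arguments, and set $h(w)=\E[\psi_0(w,W_2,\dots,W_r)]$.

\begin{corollary}
\label{cor}
Theorem \ref{thm} holds for order $r$, with the factor $2$ replaced by $r$ and with $\Sigma=r^2\mathbb Var(h(W_i))$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor}]
The order of the kernel was used in two places. The first is Lemma \ref{lem}(ii). Each $r$-set meets fewer than $K=r\binom{n-1}{r-1}$ others, so greedy coloring, as in \citet[Section 3.1]{Ke}, divides a block into $K$ families of disjoint sets. The same calculation then gives
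\[
\E|U_lf-p_lPf|^2\le K\binom nr^{-1}\|f\|_2^2=\frac{r^2}{n}\|f\|_2^2 .
\]
The second is (\ref{score}). The kernel $\kappa=\psi_0-\sum_{k=1}^rh(w_k)$ has mean zero given any one argument. Its values at two $r$-sets are thus orthogonal unless the sets share at least two indices. Each set does so with at most $\binom r2\binom{n-2}{r-2}$ sets, so $\E|U\kappa|^2=O(n^{-2})$. Hence (\ref{score}) holds with $r$ in place of $2$, and the rest of the proof is unchanged.
\end{proof}

\end{document}
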